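\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{thm}[prop]{Theorem}
\newtheorem{rem}[prop]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\Qq}{\mathcal{Q}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ud}{u^\dagger}
\newcommand{\gap}{\mathfrak{g}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{Rg}

\title{Exact learning of convolutional image atoms from few pixels\\ with a semidefinite texture prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A convex regularization functional is constructed that learns convolutional image atoms exactly from incomplete data. It is a translation invariant norm, is given by a semidefinite program of polynomial size, and tightens the lifted texture prior of Chambolle, Holler and Pock. The analysis concerns large images made of a few unknown, incoherent atoms of $n$ pixels, which are placed at random with density $\theta\ge 1/n$ and may overlap. For every $\varepsilon>0$, minimizing the norm subject to a random fraction $n^{\varepsilon}\theta$ of the pixels recovers the image, the atoms and their coefficients with high probability, and the image is recovered stably. This rate is optimal up to the factor $n^{\varepsilon}$, even among methods that know the atoms and their positions. In contrast, the texture reconstructed with the original prior, convex or semi-convex, is shown to be asymptotically orthogonal to the true image at all sampling rates between $\theta$ and $n^{-\varepsilon}$.
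\end{abstract}

\section{Introduction}

Convex regularization is attractive for inverse problems because its solutions can be computed globally and depend stably on the data. A convex prior is, however, fixed before the image is seen. Dictionary learning methods instead extract the repeating structures from the image at hand, and usually lose convexity in doing so.

Chambolle, Holler and Pock \cite{CHP} proposed to combine both advantages. They represent an image as a sum of convolutions of sparse coefficient images with small atoms, lift this bilinear model to a tensor space, and penalize the tensor by an $\ell^{1,2}$ norm plus a nuclear norm. They prove well-posedness, and their experiments produce plausible atoms from $20$--$30\%$ of the pixels. Whether a convex model can return the \emph{true} atoms is left open. They also observe that the two norms work against each other, obtain nearly exact atoms only with a non-convex modification, and point to the lack of a better convex prior that could be used in their setting \cite[Sections 2.2 and 3.3]{CHP}.

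The goal of this work is to construct such a prior and to prove that it learns. Suppose that an image with $N$ pixels is a superposition of translates of a few incoherent atoms with $n$ pixels, that each translate is present with probability $\theta\geq 1/n$, and that each pixel is observed with probability $\rho$. For every $\varepsilon>0$ we give a degree $D$ and a norm $\Nn_D$ on images, described by a semidefinite program of size $Nn^{O(D)}$, such that the following holds with high probability for $n^D\le N\le\exp(n^{o(1)})$.
\begin{itemize}
\item If $\rho\ge n^\varepsilon\theta$, the true image is the unique interpolant of smallest norm, and the optimal tensor consists of the true atoms at their true positions (Theorem \ref{thm:main}).
\item If $\rho\le\theta/2$ and the coefficients have continuous amplitudes, no method recovers the image (Remark \ref{rem:opt}).
\item If $\theta\le\rho\le n^{-\varepsilon}$, the texture computed by the model of \cite{CHP} is asymptotically no closer to the true image than the zero image is, for any choice of the weights (Proposition \ref{prop:fail}).
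\end{itemize}
For $\theta=1/n$ it thus suffices to see $n^{\varepsilon}$ of the $n$ pixels of each patch. With complete data, about $n^{1-\varepsilon}$ atoms may overlap at each pixel. No initial guess and no training data are used.

Concerning earlier work, the norm that we relax is a convolutional version of the decomposition norms of Bach, Mairal and Ponce \cite{BMP}, who also derive a semidefinite lower bound but no recovery result. Related norms \cite{ROV,MRD} avoid the known suboptimality of sums of norms \cite{Oymak}, but no efficient way to evaluate them is known. Relaxing atomic norms by sums of squares \cite{Lasserre,Parrilo} is proposed in \cite{CRPW}, and yields exact tensor completion in \cite{PS}. The use of high moments to reach nearly linear sparsity is due to Barak, Kelner and Steurer \cite{BKS}, who learn unstructured dictionaries approximately from complete, independent samples.

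For convolutional models, the convex liftings of \cite{ARR,Chi} require known generic subspaces for the unknowns, and the convex program of \cite{SD} computes an inverse filter from complete data. The closest recovery result is that of Kuo, Zhang, Lau and Wright \cite{Kuo}. They note that shift symmetry defeats the natural convex relaxations, and recover one generic atom from complete data by a non-convex method, for $\theta$ up to about $n^{-3/4}$. A non-convex landscape analysis for several atoms is given in \cite{Qu}. For incomplete data and unstructured dictionaries, the method of \cite{NSH} allows about $\rho\sqrt n$ active atoms per sample and needs some complete samples for its initialization. Our result allows $\rho n^{1-\varepsilon}$ atoms per patch. Its cost is a large degree $D$, so that it establishes what convex regularization can achieve rather than a practical algorithm.

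\subsection{Outline of the paper}
Section \ref{sec:model} introduces the prior and the data model. It contains all that is needed to read the main result, Theorem \ref{thm:main}. Section \ref{sec:det} reduces exact recovery to the existence of a dual certificate, which is constructed in Section \ref{sec:rand}. Section \ref{sec:comp} treats the model of \cite{CHP}, and the appendix collects two probabilistic lemmas.

\section{A semidefinite approach to image atoms}\label{sec:model}

Images are real functions on $\Omega=(\mathbb Z/L\mathbb Z)^d$, and $N=L^d$. Atoms are functions on $\Sigma=\{0,\dots,m-1\}^d$, extended by zero, and $n=m^d$. We write $\|\cdot\|$ for Euclidean and operator norms, $e_x$ for coordinate vectors, $\tau_tp=p(\cdot-t)$ and $c*p=\sum_tc(t)\tau_tp$. The Fourier transform is normalized by $\|\hat p\|^2=N\|p\|^2$. For a tensor $C\in\R^{\Omega\times\Sigma}$ with rows $C_t$, the lifted convolution is $KC=\sum_t\tau_tC_t$, so that $K(c\otimes p)=c*p$.

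Up to scaling and optional linear constraints, the prior of \cite{CHP} is
\begin{equation}\label{eq:chp}
\Nn_0(u)=\min_{KC=u}\ \|C\|_{1,2}+\beta\|C\|_*,
\end{equation}
where $\|C\|_{1,2}=\sum_t\|C_t\|$, $\|\cdot\|_*$ is the nuclear norm and $\beta>0$. The two terms are the infima of $\sum_i\|c_i\|_1$ and of $\sum_i\|c_i\|$ over all decompositions $C=\sum_ic_i\otimes p_i$ with $\|p_i\|=1$. Each term may choose its own decomposition. Following \cite{BMP,MRD}, we require a common one and set
\[
\Nn_\infty(u)=\inf\Big\{\sum_i\big(\|c_i\|_1+\beta\|c_i\|\big)\ \Big|\ u=\sum_ic_i*p_i,\ \|p_i\|=1,\ \|p_i\|_\infty^2\le\kappa/n\Big\}.
\]
The parameter $\kappa\ge1$ excludes very concentrated atoms, which would explain sparse samples one pixel at a time. The functional $\Nn_\infty$ is convex, but it involves a search over all atoms, and we need a tractable relaxation.

\subsection{A hierarchy of convex relaxations}

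Let $\Pp_D$ be the space of polynomial functions of degree at most $D$ on the sphere $\{q\in\R^\Sigma\mid\|q\|=1\}$. Let $\Qq_D\subset\Pp_D$ be the convex cone generated by the functions
\[
f^2\prod_{x\in E}(\kappa/n-q_x^2),\qquad E\subset\Sigma,\quad 2\deg f+2|E|\le D .
\]
A linear functional on $\Pp_D$ is called \emph{positive} if it is non-negative on $\Qq_D$. For even $D\geq2$, an \emph{admissible triple} $(\lambda,\Lambda,\alpha)$ consists of positive functionals $\lambda_t$ on $\Pp_D$ and numbers $\alpha_t\ge0$, $t\in\Omega$, and of one positive functional $\Lambda$ on $\Pp_{2D}$, such that
\begin{equation}\label{eq:couple}
\lambda_t(f)^2\le\alpha_t\,\Lambda(f^2)\qquad\text{for all even and all odd }f\in\Pp_D .
\end{equation}
One can think of $\lambda_t$ as describing the atoms placed at $t$, and of $\Lambda$ as a dictionary shared by all positions. The tensor and the cost of the triple are
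\[
C_t=(\lambda_t(q_x))_{x\in\Sigma},\qquad \mathcal E=\sum_t\lambda_t(1)+\frac\beta2\Big(\Lambda(1)+\sum_t\alpha_t\Big).
\]
The proposed prior is
\begin{equation}\label{eq:prior}
\Nn_D(u)=\min\{\mathcal E\mid(\lambda,\Lambda,\alpha)\text{ admissible},\ KC=u\}.
\end{equation}

\begin{lem}\label{lem:norm}
Problem \eqref{eq:prior} is a semidefinite program of size $Nn^{O(D)}$ whose minimum is attained. The functional $\Nn_D$ is a translation invariant norm, and $\Nn_0\le\Nn_2\le\Nn_4\le\dots\le\Nn_\infty$.
\end{lem}
\begin{proof}
Positivity amounts to one linear matrix inequality for each set $E$. Condition \eqref{eq:couple} says that
\[
Q_t(y,f)=\alpha_ty^2-2y\lambda_t(f)+\Lambda(f^2),\qquad y\in\R,
\]
is a positive semidefinite quadratic form when $f$ ranges over the even, or over the odd, polynomials. A positive functional is bounded on monomials by its value at $1$, so the sublevel sets of $\mathcal E$ are compact.

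A decomposition as in the definition of $\Nn_\infty$, with $c_i\neq0$, gives the triple
\[
\lambda_t(f)=\sum_i|c_i(t)|f(\sign(c_i(t))p_i),\qquad\Lambda(f)=\sum_i\|c_i\|f(p_i),\qquad\alpha_t=\sum_i\frac{c_i(t)^2}{\|c_i\|}.
\]
It is admissible by the Cauchy--Schwarz inequality and has the same cost. Hence $\Nn_D\le\Nn_\infty$, which is finite since the vectors with entries $\pm n^{-1/2}$ span $\R^\Sigma$. Monotonicity in $D$ follows by restriction. For a unit vector $y$ we have $1-\ip yq=\frac12\|q-y\|^2\in\Qq_2$, so $\|C_t\|\le\lambda_t(1)$. For a matrix $B$ with $\|B\|\le1$, condition \eqref{eq:couple} gives $2\ip BC\le\sum_t\alpha_t+\Lambda(\|Bq\|^2)\le\sum_t\alpha_t+\Lambda(1)$. Thus $\Nn_0\le\Nn_2$. Finally, the admissible triples form a convex cone which is invariant under translations and under $q\mapsto-q$.
\end{proof}

\subsection{The variational model and the data}\label{sec:data}

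Let $P_\omega$ denote multiplication by the indicator of the set $\omega\subset\Omega$ of observed pixels. We study the inpainting problem
\begin{equation}\label{eq:P}\tag{P}
\min_u\ \Nn_D(u)\qquad\text{s.t. }P_\omega u=P_\omega\ud,\qquad\text{where}\quad\ud=\sum_{i=1}^kc_i*p_i .
\end{equation}
We fix $d$, a number $\varepsilon\in(0,1)$ and an \emph{amplitude law}, that is, a symmetric sub-Gaussian distribution with variance one and no mass at zero. The other parameters may depend on $n$, and ``with high probability'' (w.h.p.) means with probability tending to one as $n\to\infty$. We assume throughout that
\[
\max\{k,\log N\}\le\kappa=n^{o(1)},\qquad N\ge n^D,\qquad 1/n\le\theta\le n^{-\varepsilon}.
\]

\noindent\textbf{Atoms.} Put $J=\{1,\dots,k\}\times\Omega$ and $\psi_{(i,t)}=\tau_tp_i$. The atoms are arbitrary unit vectors in $\R^\Sigma$ with
\begin{equation}\label{eq:atoms}
\|p_i\|_\infty^2\le\kappa/n,\qquad\|\hat p_i\|_\infty^2\le\kappa,\qquad\ip{\psi_j}{\psi_{j'}}^2\le\kappa/n\quad\text{for }j\ne j' .
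\end{equation}
We say that they \emph{fill the window} if no $\tau_tp_i$ with $t\ne0$ is supported in $\Sigma$. Independent, uniformly distributed unit vectors fill the window, and by Gaussian tail bounds and the Hanson--Wright inequality they satisfy \eqref{eq:atoms} w.h.p.\ once $\kappa$ exceeds a large multiple of $\log N$.

\smallskip\noindent\textbf{Coefficients and mask.} Each coefficient $c_j=c_i(t)$, $j=(i,t)\in J$, is drawn from the amplitude law with probability $\theta$ and is zero otherwise. Each pixel belongs to $\omega$ with probability $\rho$. All these choices are independent. This includes the usual Bernoulli--Gaussian model.

\section{The model in a deterministic setting}\label{sec:det}

This section shows that a dual vector with suitable moments forces the solutions of the relaxation to consist of the true atoms. We first fix the constants. Let $\ell\ge\max\{8,3/\varepsilon\}$ be even, let $r\geq4$ be an even number to be chosen in Lemma \ref{lem:major}, and put
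\begin{equation}\label{eq:beta}
\ell'=r^3,\qquad\gamma=\frac1{3\ell'},\qquad s=\theta N,\qquad\gamma\sqrt s\le\beta\le2\gamma\sqrt s .
\end{equation}
The degree $D$ is chosen last, large in terms of $\ell$ and $r$, and $n$ is always sufficiently large. We write $X\lesssim Y$ if $X\le A\kappa^AY$ with a constant $A$ that depends only on $d$, $\varepsilon$ and the amplitude law.

Let $S\subset J$ and $S_i\subset\Omega$ be the supports of $c$ and $c_i$. In this section we assume that for all $i$
\begin{equation}\label{eq:amp}
|S_i|=(1+o(1))s,\qquad\|c_i\|^2=(1+o(1))s,\qquad\sum_{t\in S_i}e^{2|c_i(t)|}\le A_0s,\qquad\|c_i\|_\infty\lesssim1,
\end{equation}
where $A_0$ depends only on the amplitude law. For $j=(i,t)$ define
\[
\sigma_j=\sign c_j,\qquad b_j=\beta|c_j|/\|c_i\|,\qquad a_j=\sigma_j(1+b_j),
\]
all of which vanish outside $S$. Then $\sum_tb_{(i,t)}^2=\beta^2$, $b_j\le|c_j|/\ell'$ and $s\le9\ell'^2\beta^2$.

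Let $\Psi:\R^S\to\R^\Omega$ have the columns $\psi_j$. Truncated translates of the atoms are almost as good as the atoms themselves, and to control them we use the larger window $\Sigma'=\Sigma+\Sigma-\Sigma$. We set
\[
H_i=\{h\in\R^{\Sigma'}\mid h\perp p_i\},\qquad T=\range\Psi+\Big\{\sum_ic_i*h_i\ \Big|\ h_i\in H_i\Big\}.
\]

\noindent\textbf{Polynomial inequalities.} We write $f\preceq g$ if $g-f\in\Qq_{D'}$ for some $D'$ bounded in terms of $\ell$ and $r$, so that we may assume $D'\le D$. The following rules are used without further mention.
\begin{itemize}
\item Sums and products of polynomials $\succeq0$ are $\succeq0$. Consequently, $\pm f\preceq F$ and $\pm g\preceq G$ imply $\pm fg\preceq FG$. For a constant $\eta>0$, $f^2\preceq\eta^2$ implies $\pm f\preceq\eta$.
\item Non-negative quadratic forms, univariate polynomials and binary forms are sums of squares, so polynomials may be substituted into them. The same holds for the Cauchy--Schwarz inequality and, by induction from binary forms, for $(\sum_{\iota\le I}y_\iota)^{2\mu}\le I^{2\mu-1}\sum_\iota y_\iota^{2\mu}$.
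\item If $g^2\preceq1$ and a polynomial $F$ is non-negative on $[-1,1]$, then $F(g)\succeq0$ by the Markov--Luk\'acs theorem.
\end{itemize}

\subsection{A partition of unity}

The translates of atoms that can meet $\Sigma$ are indexed by $Z=\{1,\dots,k\}\times(\Sigma-\Sigma)\subset J$. For $z=(i,x)$ we write $z+t=(i,x+t)$. For $z\in Z$ we define the following polynomials in $q$:
\[
g_z=\ip{\psi_z}q,\qquad h_z=q-g_z\psi_z,\qquad\delta_z=\|h_z\|^2=1-g_z^2 .
\]
The vector $h_z$ is linear in $q$ and supported in $\Sigma'$, and $\tau_{-x}h_z\in H_i$ for every $q$. We call $q$ and the $h_z$ \emph{test vectors}. Every test vector satisfies
\begin{equation}\label{eq:test}
\|h\|^2\preceq1,\qquad h(x)^2\preceq\frac{4\kappa}n,\qquad\sum_{j\in J}\ip{\psi_j}h^2\preceq k\kappa\|h\|^2,\qquad\sum_{j\in J}\ip{\psi_j}h^{2\ell}\preceq2\|h\|^{2\ell}.
\end{equation}
The third bound holds for all $h\in\R^\Omega$ by Parseval's identity. For the last one, note that each row of the Gram matrix of the tensors $\psi_j^{\otimes4}$ has at most $2^dkn$ non-zero off-diagonal entries, each at most $(\kappa/n)^2$. This matrix is therefore $\Id+o(1)$ in norm, which gives $\sum_j\ip{\psi_j}h^8\preceq2\|h\|^8$.

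We will need different estimates near each $\pm\psi_z$ and far from all of them. The next lemma replaces this case distinction by polynomial weights.

\begin{lem}\label{lem:pou}
There are even polynomials $\chi_z\succeq0$, $z\in Z\cup\{\infty\}$, with sum $1$ such that, with $\Delta=\chi_\infty+\sum_{z\in Z}\chi_z\delta_z$ and absolute implied constants,
\[
\sum_{z\in Z}\chi_z\delta_z^\ell\preceq32\Big(\frac\ell r\Big)^{\ell-1}\Delta,\qquad\chi_\infty\sum_{z\in Z}g_z^{2\ell'}\preceq O(1/r)\,\Delta,\qquad1-\chi_z\preceq O(r^2)\,\delta_z\quad(z\in Z).
\]
\end{lem}
\begin{proof}
Let $V$ have the columns $\psi_z^{\otimes4}$, $z\in Z$, let $\Gamma=V^TV=\Id+o(1)$, and put $\varphi=\Gamma^{-1}V^Tq^{\otimes4}$. Since $\varphi-e_z=\Gamma^{-1}V^T(q^{\otimes4}-\psi_z^{\otimes4})$, we have
\begin{equation}\label{eq:phi}
\|\varphi\|^2\preceq\tfrac32,\qquad\sum_{z'\ne z}\varphi_{z'}^2\preceq\|\varphi-e_z\|^2\preceq3(1-g_z^4)\preceq6\delta_z .
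\end{equation}
Define $W_z=\varphi_z^2g_z^{2r}$, $W=\sum_zW_z$ and
\[
\chi_z=W_z(2-W)\big(1+(1-W)^2\big),\qquad\chi_\infty=(1-W)^4 .
\]
These polynomials sum to $1$. As $0\preceq W\preceq\frac32$, we have $\frac12W_z\preceq\chi_z\preceq4W_z$.

Write $1-W=(1-\|\varphi\|^2)+U$ with $U=\sum_z\varphi_z^2(1-g_z^{2r})$. For every $z\in Z$, \eqref{eq:phi} gives
\[
(1-\|\varphi\|^2)^2=\ip{e_z-\varphi}{e_z+\varphi}^2\preceq30\,\delta_z,\qquad0\preceq U\preceq\tfrac32,\qquad U\preceq(\tfrac32r+6)\delta_z .
\]
Hence $(1-W)^2\preceq O(r)\delta_z$ and
\begin{equation}\label{eq:chiinf}
\chi_\infty\preceq O(r^2)\,\delta_z^2\qquad\text{for every }z\in Z .
\end{equation}
Together with \eqref{eq:phi}, this proves the third assertion.

By \eqref{eq:phi}, $\sum_z\varphi_z^2\delta_z\preceq8\delta_{z'}\preceq8$ for every $z'\in Z$. Multiplying these two bounds by $\chi_{z'}$ and $\chi_\infty$, respectively, and summing gives $\sum_z\varphi_z^2\delta_z\preceq8\Delta$. The first assertion follows because $g_z^{2r}\delta_z^{\ell-1}\preceq(\ell/r)^{\ell-1}$.

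Finally, $(g_z^4)_z=\varphi+(\Gamma-\Id)\varphi$ and $\|(\Gamma-\Id)\varphi\|^2\preceq o(1)$, so
\[
\sum_zg_z^{2\ell'}\preceq2\sum_zW_z(1-\delta_z)^{\ell'-r-4}+o(1).
\]
We multiply by $\chi_\infty$, apply \eqref{eq:chiinf} in each term of the sum and use $\delta_z(1-\delta_z)^{\ell'-r-4}\preceq2/r^3$. This gives the second assertion.
\end{proof}

\subsection{Dual certificates}

We call $v\in\R^\Omega$ a \emph{certificate} if $\|v\|\le N$ and the following conditions hold.
\begin{enumerate}[(C1)]
\item $\ip v{\psi_j}=a_j$ for $j\in S$, $|\ip v{\psi_j}|\le\frac14$ for $j\notin S$, and $\ip v{c_i*h}=0$ for all $i$ and $h\in H_i$.
\item $\sum_ta_{(i,t)}^2\ip v{\tau_th}^2\le o(s)\|h\|^2$ for all $i$ and $h\in H_i$.
\item For $\mu\in\{\ell,\ell'\}$ and every test vector $h$,
\[
\sum_{t\in\Omega}\ip v{\tau_th}^{2\mu}\preceq2A_0s\sum_{j\in J}\ip{\psi_j}h^{2\mu}+o(s)\|h\|^2 .
\]
\end{enumerate}
Write $v_t=\ip v{\tau_tq}$. The dual unit ball of $\Nn_\infty$ is described by $\sum_t(|v_t|-1)_+^2\le\beta^2$ for all allowed atoms $q$. For the relaxation we need polynomial majorants of $(|v_t|-1)_+$ that still satisfy this bound, although it is an equality at every true atom.

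\begin{lem}\label{lem:major}
Let $r$ be large in terms of $\ell$ and $A_0$, and let $v$ be a certificate. Then there are even polynomials $f_t$, of degree bounded in terms of $\ell$ and $r$, such that for all $t\in\Omega$
\begin{align}
1+f_t-v_t&\succeq\frac{\chi_\infty}{\ell'}+\frac14\sum_{z\in Z}\chi_z(1-\sigma_{z+t}g_z),\label{eq:m1}\\
\sum_tf_t^2&\preceq\beta^2(1-\Delta/4),\label{eq:m2}\\
(f_t-b_{z+t})^2&\preceq N^{O(1)}\delta_z\qquad(z\in Z).\label{eq:m3}
\end{align}
\end{lem}
\begin{proof}
For $t\in\Omega$ and $z\in Z$ abbreviate $g=g_z$, $\delta=\delta_z$, $y=\ip v{\tau_th_z}$ and $(a,b,\sigma)=(a_{z+t},b_{z+t},\sigma_{z+t})$, so that $v_t=g\ip v{\psi_{z+t}}+y$. Define
\[
f_{t,z}=bg^2+\sigma gy+\tfrac12b^2\delta+2(2y)^\ell,\qquad f_{t,\infty}=\frac{v_t^{\ell'}}{\ell'},\qquad f_t=\sum_{z\in Z\cup\{\infty\}}\chi_zf_{t,z}.
\]

\emph{Proof of \eqref{eq:m1}.} Young's inequality gives $1+f_{t,\infty}-v_t\succeq1/\ell'$. Note that $y\preceq\frac12+(2y)^\ell$. If $z+t\notin S$, this and (C1) give $1+f_{t,z}-v_t\succeq\frac14$. If $z+t\in S$, then
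\[
1+f_{t,z}-v_t=(1-\sigma g)\Big(\big[1-\sigma gb+\tfrac12b^2(1+\sigma g)\big]-y\Big)+2(2y)^\ell .
\]
The square bracket is affine in $\sigma g$ and takes the values $1+b$ and $1-b+b^2$ at $\sigma g=\mp1$, so it is $\succeq\frac34$. Since $0\preceq1-\sigma g\preceq2$, the right-hand side is $\succeq\frac14(1-\sigma g)$. Summing with the weights $\chi_z$ proves \eqref{eq:m1}.

\emph{Proof of \eqref{eq:m2}.} We use $\delta^2\preceq\delta$ and
\begin{align*}
4b(2y)^\ell&\preceq2b^2(2y)^2+2\sigma^2(2y)^{2\ell-2}\preceq8a^2y^2+2(2y)^{2\ell},\\
(f_{t,z}-bg^2)^2&\preceq3a^2y^2+b^4\delta+12(2y)^{2\ell}
\end{align*}
to obtain
\[
f_{t,z}^2\preceq b^2g^2+2g^3\sigma by+(b^3+b^4)\delta+11a^2y^2+14(2y)^{2\ell}.
\]
Now sum over $t$ for fixed $z=(i,x)$. The first term gives $\beta^2(1-\delta)$. The second vanishes, since
\[
\sum_t\sigma by=\frac\beta{\|c_i\|}\ip v{c_i*\tau_{-x}h_z}=0
\]
by (C1). By \eqref{eq:amp}, $\sum_t(b^3+b^4)\le2A_0s/\ell'^3\le18A_0\beta^2/\ell'$. The fourth term gives $o(s)\delta$ by (C2), which here is an inequality between quadratic forms in $q$. The last term is bounded by (C3) and \eqref{eq:test}. Applying (C3) also to $h=q$, we find for large $r$ that
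\[
\sum_tf_{t,z}^2\preceq\beta^2\big(1-\tfrac12\delta_z+A_1r^6\delta_z^\ell\big),\qquad\sum_tf_{t,\infty}^2\preceq\beta^2\Big(A_1\sum_{z\in Z}g_z^{2\ell'}+o(1)\Big),
\]
where $A_1$ depends only on $\ell$ and $A_0$. With sums over $Z\cup\{\infty\}$,
\[
\sum_z\chi_zf_{t,z}^2-f_t^2=\tfrac12\sum_{z,z'}\chi_z\chi_{z'}(f_{t,z}-f_{t,z'})^2\succeq0 .
\]
Hence Lemma \ref{lem:pou} yields
\[
\beta^{-2}\sum_tf_t^2\preceq1-\tfrac12\Delta+\Big(32A_1\ell^{\ell-1}r^{7-\ell}+O(A_1/r)+o(1)\Big)\Delta .
\]
As $\ell\ge8$, the bracket is at most $\frac14$ if $r$ is large.

\emph{Proof of \eqref{eq:m3}.} We have $\pm f_{t,z'}\preceq N^{O(1)}$ for all $z'$, so that $\pm(f_t-f_{t,z})\preceq N^{O(1)}(1-\chi_z)\preceq N^{O(1)}\delta_z$. Moreover, $(f_{t,z}-b)^2\preceq N^{O(1)}\delta_z$ because $y^2\preceq\|v\|^2\delta_z$.
\end{proof}

\subsection{The structure of nearly optimal tensors}

The slack in the previous lemma now gives a quantitative form of complementary slackness.

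\begin{lem}\label{lem:gap}
Let $v$ be a certificate. For an admissible triple with cost $\mathcal E$ and tensor $C$, put $\gap=\mathcal E-\ip v{KC}$. Then
\[
\gap\ge0\qquad\text{and}\qquad\dist(KC,T)\le N^{O(1)}\gap .
\]
If $\gap=0$, each $\tau_tC_t$ is a linear combination of those $\psi_j$, $j\in S$, that are supported in $t+\Sigma$.
\end{lem}
\begin{proof}
With $Q_t$ as in the proof of Lemma \ref{lem:norm} and $\ip v{KC}=\sum_t\lambda_t(v_t)$, we have the identity
\[
\gap=\sum_t\lambda_t(1+f_t-v_t)+\frac1{2\beta}\sum_tQ_t(\beta,f_t)+\frac1{2\beta}\Lambda\Big(\beta^2-\sum_tf_t^2\Big).
\]
All terms are non-negative. Write $O^*(\gap)$ for quantities of size at most $N^{O(1)}\gap$. By \eqref{eq:m1} and \eqref{eq:m2},
\begin{equation}\label{eq:slack}
\lambda_t(\chi_\infty),\quad\lambda_t\big(\chi_z(1-\sigma_{z+t}g_z)\big),\quad Q_t(\beta,f_t),\quad\Lambda(\chi_z\delta_z)\qquad\text{are all }O^*(\gap).
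\end{equation}
Let $F$ be a coordinate of $\chi_zg_zh_z$. It is even and $F^2\preceq\chi_z\delta_z$. The Cauchy--Schwarz inequality for $Q_t$, applied to $(\beta,f_t)$ and $(0,F)$, gives
\[
|\beta\lambda_t(F)-\Lambda(f_tF)|^2\le Q_t(\beta,f_t)\Lambda(F^2)=O^*(\gap)^2 .
\]
By \eqref{eq:m3}, $\pm2(f_t-b_{z+t})F\preceq\chi_z((f_t-b_{z+t})^2+\delta_z)\preceq N^{O(1)}\chi_z\delta_z$. Hence $\lambda_t(F)=\beta^{-1}b_{z+t}\Lambda(F)+O^*(\gap)$.

Now apply $\lambda_t$ coordinatewise to
\[
q=\chi_\infty q+\sum_{z\in Z}\chi_z(1-\sigma_{z+t}g_z)q+\sum_{z\in Z}\sigma_{z+t}\chi_zg_z(g_z\psi_z+h_z).
\]
Since $\pm q_x\preceq1$, the first two terms contribute $O^*(\gap)$ by \eqref{eq:slack}. With the vectors $\bar h_z=\Lambda(\chi_zg_zh_z)$, which do not depend on $t$, we obtain
\[
C_t=\sum_{z=(i,x)\in Z}\Big(\sigma_{z+t}\lambda_t(\chi_zg_z^2)\,\psi_z+\frac{c_i(x+t)}{\|c_i\|}\,\bar h_z\Big)+O^*(\gap).
\]
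After translating by $t$ and summing over $t$, the first summands give an element of $\range\Psi$. The second ones give multiples of $c_i*\tau_{-x}\bar h_z$ with $\tau_{-x}\bar h_z\in H_i$. This proves the distance estimate.

If $\gap=0$, then $\Lambda(F^2)=0$, hence $\Lambda(F)=\lambda_t(F)=0$. Thus $\bar h_z=0$, and $\lambda_t(\chi_zg_z^2)\psi_z=\lambda_t(\chi_zg_zq)$ is supported in $\Sigma$. The last assertion follows.
\end{proof}

\section{The model in a random setting}\label{sec:rand}

It remains to construct a certificate that is supported in $\omega$. By Lemma \ref{lem:pos} in the appendix, w.h.p.\ \eqref{eq:amp} holds and, with $G=\Psi^T\Psi$,
\begin{enumerate}[(S1)]
\item $|\{t\mid E+t\subset S\}|\le2\theta^{|E|}N$ for all $E\subset J$ with $|E|\le\ell'$,
\item $\|\Psi^Te_x\|^2\lesssim\theta$ for $x\in\Omega$, and $\|\Psi^T\psi_j\|^2\lesssim\theta$ for $j\notin S$,
\item $\|G-\Id\|\lesssim\sqrt\theta$,
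\item $\|y*h\|\lesssim(\sqrt\theta\|\hat h\|_\infty+\|h\|)\|y\|$ for all $h\in\R^\Omega$ and all $y$ supported in one of the $S_i$.
\end{enumerate}
We condition on moduli $(|c_j|)_j$ with these properties. The vector $\sigma=(\sigma_j)_{j\in S}$ then consists of independent uniform signs. For $h\in H_i$, the index $j=(i,t)$ does not contribute to the following sum, so (S1) for pairs gives
\begin{equation}\label{eq:pairs}
\sum_{t\in S_i}\sum_{j\in S}\ip{\psi_j}{\tau_th}^2\le2\theta^2N\sum_{j\in J}\ip{\psi_j}h^2\lesssim\theta s\|h\|^2 .
\end{equation}

\subsection{Moment estimates}

The certificate will be a perturbation of $\Psi a$. Put $\eta=n^{-\varepsilon/3}$. We call $Y\in\R^\Omega$ \emph{small} if
\[
\max_{j\in J}|\ip Y{\psi_j}|\lesssim\eta,\qquad\sum_{t\in S_i}\ip Y{\tau_th}^2\lesssim\eta^2s\|h\|^2,\qquad\sum_{t\in\Omega}\ip Y{\tau_th}^{2\mu}\preceq\kappa^{O(1)}\eta^2s\|h\|^2,
\]
where the second bound is required for all $i$ and $h\in\R^{\Sigma'}$, and the third for test vectors and $\mu\in\{\ell,\ell'\}$. A sum of $O(\log N)$ small images is small, and so is every $Y$ with $\|Y\|_\infty\le N^{-1/4}$.

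\begin{lem}\label{lem:mainterm}
W.h.p., for every small $Y$ the image $v=\Psi a+Y$ satisfies (C2), (C3) and the inequality in (C1). Moreover, $\|\Psi a\|_\infty\lesssim\sqrt\theta$.
\end{lem}
\begin{proof}
Hoeffding's inequality and (S2) give $\|\Psi a\|_\infty\lesssim\sqrt\theta$ and $|\ip{\Psi a}{\psi_j}|\lesssim\sqrt\theta$ for $j\notin S$. By \eqref{eq:pairs} and the concentration result in Lemma \ref{lem:conc}, $\sum_{t\in S_i}\ip{\Psi a}{\tau_th}^2\lesssim\theta s\|h\|^2$ on $H_i$. As $|a_j|\lesssim1$, this proves everything except (C3).

For a test vector $h$ put $y_j=\ip{\psi_j}h$. Then
\[
\E\sum_t\ip{\Psi a}{\tau_th}^{2\mu}=\sum_\pi\ \sum_{(j_E)_{E\in\pi}\text{ distinct}}\Big(\sum_t\prod_{E\in\pi}a_{j_E+t}^{|E|}\Big)\prod_{E\in\pi}y_{j_E}^{|E|},
\]
where $\pi$ runs over the partitions of $\{1,\dots,2\mu\}$ into blocks of even size. Since $a_j^{2\mu}\le e^{2|c_j|}$, the partition with one block contributes $\preceq A_0s\sum_jy_j^{2\mu}$. For every other partition, the bracket is $\lesssim\theta s$ by (S1). The monomials are squares, so we may then drop the distinctness, and \eqref{eq:test} bounds the contribution by $\kappa^{O(1)}\theta s\|h\|^2=o(s)\|h\|^2$. Lemma \ref{lem:conc} removes the expectation. Now (C3) follows from the inequality $(x+y)^{2\mu}\le2x^{2\mu}+O(1)y^{2\mu}$ between binary forms.
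\end{proof}

\begin{lem}\label{lem:small}
Let $\xi$ have at most $nN$ independent, centered coordinates with $\E\xi_\iota^2\le1$ and $|\xi_\iota|\le\vartheta\le n$. Let $B$ be a fixed matrix with $\|B\|\le\eta$ and $\vartheta^2\ip{Be_\iota}{\tau_th}^2\preceq\eta^2$ for all $\iota$, $t$ and all test vectors $h$. Then $B\xi$ is small with probability $1-O(kN^{-1/4})$.
\end{lem}
\begin{proof}
Evaluating the hypothesis at $q=p_i$ and applying Bernstein's inequality gives the first property. The second follows from $\E\ip{B\xi}{\tau_th}^2\le\eta^2\|h\|^2$ and Lemma \ref{lem:conc}.

For the third, put $y_\iota=\ip{Be_\iota}{\tau_th}$. The first cumulant of $\sum_\iota\xi_\iota y_\iota$ vanishes. Its cumulant of order $\mu'\ge2$ has the form $\sum_\iota O(\vartheta^{\mu'-2})y_\iota^{\mu'}$. Since $\pm\vartheta y_\iota\preceq\eta$ and $\sum_\iota y_\iota^2\preceq\eta^2\|h\|^2$, this cumulant and its negative are $\preceq O(\eta^{\mu'})\|h\|^2$. Expressing moments by cumulants, we get
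\[
\E\ip{B\xi}{\tau_th}^{2\mu}\preceq O(\eta^{2\mu})\|h\|^2 .
\]
As $\mu\ge3/\varepsilon$, we have $N\eta^{2\mu}\le N/n^2\le\eta^2s$. We conclude by summing over $t$ and applying Lemma \ref{lem:conc}.
\end{proof}

\subsection{A certificate for complete data}

Next we correct $\Psi a$ so that the equations in (C1) hold exactly. The main point is that the resulting correction of the atoms must be controlled at every frequency.

\begin{lem}\label{lem:full}
W.h.p., the orthogonal projection $P_T$ onto $T$ satisfies $\max_x\|P_Te_x\|^2\lesssim\theta$, and there is $w_0\in T$ such that $w_0$ satisfies the equations in (C1), $\|w_0\|_\infty\lesssim\sqrt\theta$, and $w_0-\Psi a$ is small.
\end{lem}
\begin{proof}
Let $P=\Psi G^{-1}\Psi^T$ and $H=H_1\times\dots\times H_k$. For $h\in H$ let $B_h$ be the matrix with columns $|c_i(t)|\tau_th_i$, $(i,t)\in S$. Then $B_h\sigma=\sum_ic_i*h_i$, and $\|B_h\|\lesssim\sqrt n\|h\|$ by Young's inequality. Put $B'=\Psi(G^{-1}-\Id)\diag(|a_j|)$, so that $\|B'\|\lesssim\sqrt\theta$ by (S3). Every image
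\[
w(h)=\Psi a+B'\sigma+(\Id-P)B_h\sigma
\]
lies in $T$ and satisfies $\Psi^Tw(h)=a$. We look for $h$ with $\ip{w(h)}{B_{h'}\sigma}=0$ for all $h'\in H$.

\emph{The averaged equation.} By (S3) and \eqref{eq:pairs},
\begin{equation}\label{eq:coerc}
\E\|(\Id-P)B_h\sigma\|^2=\sum_{i,t}c_i(t)^2\big(\|h_i\|^2-\|P\tau_th_i\|^2\big)=(1+o(1))s\|h\|^2 .
\end{equation}
Also $\E\ip{\Psi a}{B_{h'}\sigma}=0$ because $h_i'\perp p_i$, and $|\E\ip{B'\sigma}{B_{h'}\sigma}|\lesssim\sqrt\theta s\|h'\|$ by comparing columns. Hence there is $h^*\in H$, independent of $\sigma$, with
\[
\E\ip{w(h^*)}{B_{h'}\sigma}=0\quad\text{for all }h'\in H,\qquad\|h^*\|\lesssim\sqrt\theta .
\]

\emph{A frequency estimate.} Put $B=B'-PB_{h^*}$, so that $B=PB$. The equation for $h^*$ says that $-\|c_i\|^2h_i^*$ is the projection onto $H_i$ of $y_i=\sum_{t\in S_i}|c_i(t)|\tau_{-t}Be_{(i,t)}$, that is,
\[
-\|c_i\|^2h_i^*=1_{\Sigma'}y_i-\ip{y_i}{p_i}p_i .
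\]
For every character $\zeta$ of $\Omega$, \eqref{eq:atoms} and (S3) give $\|P\zeta\|^2\le2\|\Psi^T\zeta\|^2\le2\kappa|S|$. Therefore
\[
|\hat y_i(\zeta)|\le\|c_i\|\,\|B^TP\zeta\|\lesssim s\|B\| .
\]
Multiplication by the indicator of a cube increases the supremum of the Fourier transform by a factor $O(\log^dN)$ at most, and $|\ip{y_i}{p_i}|\le\|\hat y_i\|_\infty$. Thus $\|\hat h_i^*\|_\infty\lesssim\|B\|\lesssim\sqrt\theta+\|B_{h^*}\|$. Inserting this into (S4) gives
\[
\|B_{h^*}\|\lesssim\sqrt\theta\,\|B_{h^*}\|+\sqrt\theta,
\]
and hence $\|B_{h^*}\|\lesssim\sqrt\theta$, because $\theta\le n^{-\varepsilon}$. So $w(h^*)-\Psi a$ is the image of $\sigma$ under a fixed matrix of norm $\lesssim\sqrt\theta$. W.h.p.\ it is small, by Lemma \ref{lem:small} with $\vartheta=1$, and has supremum norm $\lesssim\sqrt\theta$, by Hoeffding's inequality.

\emph{The exact equation.} For fixed matrices $B_1,B_2$, the variance of $\ip{B_1\sigma}{B_2\sigma}$ is at most $2|S|\|B_1\|^2\|B_2\|^2$. We apply the inequalities of Chebyshev and Hoeffding to the elements, and pairs of elements, of an orthonormal basis of $H$, where $\dim H\lesssim n$. In view of \eqref{eq:coerc} and $N\ge n^D$, w.h.p.\ all $h\in H$ satisfy
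\[
|\ip{w(h^*)}{B_h\sigma}|\le N^{2/3}\|h\|,\qquad\|(\Id-P)B_h\sigma\|^2\ge\tfrac s2\|h\|^2,\qquad\|(\Id-P)B_h\sigma\|_\infty\lesssim n\|h\| .
\]
By the first two bounds, the exact equation has a solution $h^*+h$ with $\|h\|\le2N^{2/3}/s$. By the third, $w_0=w(h^*+h)$ satisfies $\|w_0-w(h^*)\|_\infty\le N^{-1/4}$, and so has the required properties.

Finally, $T$ is the orthogonal sum of $\range\Psi$ and $\{(\Id-P)B_h\sigma\mid h\in H\}$. Unit vectors of the first space have supremum norm $\lesssim\sqrt\theta$ by (S2) and (S3). Those of the second have supremum norm $\lesssim n/\sqrt s\le\sqrt\theta$. This bounds $\|P_Te_x\|$.
\end{proof}

\subsection{Adding the mask}

To move the certificate onto the observed pixels, we use the golfing scheme of Gross \cite{Gross}.

\begin{lem}\label{lem:mask}
Let $\rho\ge n^\varepsilon\theta$. Then w.h.p.\ there is a certificate supported in $\omega$, and
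\begin{equation}\label{eq:inj}
\|P_\omega w\|^2\ge\tfrac\rho2\|w\|^2\qquad\text{for all }w\in T .
\end{equation}
\end{lem}
\begin{proof}
Fix $c$ such that the conclusions of Lemmas \ref{lem:mainterm} and \ref{lem:full} hold. The matrix Chernoff inequality \cite[Theorem 1.1]{Tropp12}, applied to $\sum_{x\in\omega}(P_Te_x)(P_Te_x)^T$ on $T$, shows that \eqref{eq:inj} fails with probability at most $N\exp(-\rho/(8\max_x\|P_Te_x\|^2))=o(1)$.

Let $I=\lceil3\log_2N\rceil$ and $\rho'=\rho/I$. We may assume that $\omega$ contains independent sets $\omega_1,\dots,\omega_I$, each of which selects every pixel independently with probability $\rho'$. Define
\[
\Xi_\iota=P_{\omega_\iota}/\rho'-\Id,\qquad w_\iota=-P_T\Xi_\iota w_{\iota-1},\qquad Y_\iota=(\Id-P_T)\Xi_\iota w_{\iota-1}.
\]
By telescoping, the image
\[
v'=\frac1{\rho'}\sum_{\iota=1}^IP_{\omega_\iota}w_{\iota-1}=w_0-w_I+\sum_{\iota=1}^IY_\iota
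\]
is supported in $\omega$. Given $w_{\iota-1}$, each value $w_\iota(x)/\|w_{\iota-1}\|_\infty$ is a sum of independent centered terms, whose sizes and total variance are $\lesssim\theta/\rho\le n^{-\varepsilon}$. By Bernstein's inequality, w.h.p.\ $\|w_\iota\|_\infty\le\frac12\|w_{\iota-1}\|_\infty$ for all $\iota$. In particular $\|w_I\|\le N^{-2}$.

Again given $w_{\iota-1}$, with $\|w_{\iota-1}\|_\infty\lesssim\sqrt\theta$, write $Y_\iota=B\xi$, where $\xi$ is the diagonal of $\sqrt{\rho'}\,\Xi_\iota$ and $B=(\Id-P_T)\diag(w_{\iota-1})/\sqrt{\rho'}$. Then $\|B\|^2\lesssim\theta/\rho$, and with $\vartheta=1/\sqrt{\rho'}$ we get from \eqref{eq:test} that
\[
\vartheta^2\ip{Be_x}{\tau_th}^2\preceq\frac{\|w_{\iota-1}\|_\infty^2}{\rho'^2}\Big(\frac{8\kappa}n+2\|P_Te_x\|^2\Big)\lesssim\frac{\theta^2}{\rho^2}.
\]
This is the step that uses the constraints $q_x^2\le\kappa/n$. By Lemma \ref{lem:small}, w.h.p.\ all $Y_\iota$ are small.

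By \eqref{eq:inj} there is $v''$, supported in $\omega$, with $P_Tv''=w_I$ and $\|v''\|\le\sqrt{2/\rho}\,\|w_I\|\le1/N$. Put $v=v'+v''$. Then $P_Tv=w_0$, so $v$ satisfies the equations in (C1). Moreover, $v-\Psi a$ is small, and $\|v\|\lesssim\sqrt s/\rho\le\sqrt{nN}$ gives $\|v\|\le N$. By Lemma \ref{lem:mainterm}, $v$ is a certificate.
\end{proof}

\subsection{Exact and stable recovery}

We can now prove the main result.

\begin{thm}\label{thm:main}
For every $d$, every $\varepsilon\in(0,1)$ and every amplitude law there are constants $D$, $\gamma$ and $A$ with the following property. In the setting of Section \ref{sec:data}, let
\[
\rho\ge n^\varepsilon\theta\qquad\text{and}\qquad\gamma\sqrt{\theta N}\le\beta\le2\gamma\sqrt{\theta N}.
\]
Then the following statements hold w.h.p.
\begin{enumerate}[(i)]
\item The image $\ud$ is the unique solution of \eqref{eq:P}. More precisely, every $u\in\R^\Omega$ satisfies
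\begin{equation}\label{eq:sharp}
\|u-\ud\|\le N^A\Big(\|P_\omega(u-\ud)\|+\big(\Nn_D(u)-\Nn_D(\ud)\big)_+\Big).
\end{equation}
\item The relaxation is exact: $\Nn_D(\ud)=\Nn_\infty(\ud)=\sum_i(\|c_i\|_1+\beta\|c_i\|)$.
\item The rows of every optimal tensor are linear combinations of translates of the true atoms. If the atoms fill the window, the optimal tensor is unique and equal to
\[
C=\sum_{i=1}^kc_i\otimes p_i ,
\]
and $\R p_1,\dots,\R p_k$ are the $k$ most frequent directions among its non-zero rows.
\end{enumerate}
\end{thm}
\begin{proof}
Choose the constants as in \eqref{eq:beta} and take $v$ from Lemma \ref{lem:mask}. By (C1) and Lemmas \ref{lem:gap} and \ref{lem:norm},
\[
\sum_i(\|c_i\|_1+\beta\|c_i\|)=\sum_ja_jc_j=\ip v\ud\le\Nn_D(\ud)\le\Nn_\infty(\ud)\le\sum_i(\|c_i\|_1+\beta\|c_i\|),
\]
which proves (ii). For any $u$, an optimal triple in \eqref{eq:prior} therefore has
\[
\gap=\Nn_D(u)-\Nn_D(\ud)-\ip v{P_\omega(u-\ud)}\le\big(\Nn_D(u)-\Nn_D(\ud)\big)_++N\|P_\omega(u-\ud)\| .
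\]
As $\ud\in T$, Lemma \ref{lem:gap} gives $\|(\Id-P_T)(u-\ud)\|\le N^{O(1)}\gap$. By \eqref{eq:inj},
\[
\|P_T(u-\ud)\|\le\sqrt{2/\rho}\,\big(\|P_\omega(u-\ud)\|+\|(\Id-P_T)(u-\ud)\|\big),
\]
and (i) follows.

For $u=\ud$ we have $\gap=0$, so the first claim in (iii) is contained in Lemma \ref{lem:gap}. If the atoms fill the window, that lemma shows that $C=\sum_ic_i'\otimes p_i$ with $c'$ supported in $S$. Since $\Psi c'=\Psi c$ and $\Psi$ is injective, $c'=c$. By (S1), at most $k^2\theta s=o(s)$ positions carry more than one atom, while each atom occurs at $(1+o(1))s$ positions. This proves the last claim.
\end{proof}

\begin{rem}[Noisy data]
If $\|f_0-P_\omega\ud\|\le\epsilon_0$ and $u$ minimizes $\Nn_D$ subject to $\|P_\omega u-f_0\|\le\epsilon_0$, then \eqref{eq:sharp} gives $\|u-\ud\|\le2N^A\epsilon_0$. The same estimate controls the effect of solving the semidefinite program only approximately.
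\end{rem}

\begin{rem}[Optimality of the rate]\label{rem:opt}
If $\rho\le k\theta/2$, then w.h.p.\ $|\omega|<|S|$, so $P_\omega\Psi$ has a non-trivial kernel while $\Psi$ is injective. If the amplitude law has a density, the conditional law of $\ud$ given the data, the atoms and $S$ then has no point masses. Hence every method fails w.h.p.\ to return $\ud$.
\end{rem}

\section{Comparison}\label{sec:comp}

We finally show that the passage from \eqref{eq:chp} to \eqref{eq:prior} changes the order of the sampling rate. With periodic boundary conditions and stride one, the inpainting model of \cite{CHP} reads
\begin{equation}\label{eq:CT}
\min_{u,C}\ R(u-KC)+\nu\|C\|_{1,2}+(1-\nu)\|C\|_\phi\qquad\text{s.t. }P_\omega u=P_\omega\ud,\quad MC_t=0\ \text{ for all }t .
\end{equation}
Here $\nu\in[0,1]$, $R$ is a cartoon prior, $M$ is a linear map on $\R^\Sigma$, and $\|C\|_\phi$ is the sum of a potential $\phi$ over the singular values of $C$. We assume only that
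\[
R\ge0=R(0),\qquad x/\kappa\le\phi(x)\le x,\qquad\|y\|_\infty^2\le\frac\kappa n\|y\|^2\quad\text{for }y\in(\ker M)^\perp .
\]
This covers the pure texture model and all multiples of TV or TGV, the convex and the semi-convex potential of \cite{CHP}, and both $M=0$ and the moment constraints used there.

\begin{prop}\label{prop:fail}
In the setting of Section \ref{sec:data}, let $\theta\le\rho\le n^{-\varepsilon}$. Then w.h.p.\ every global minimizer of \eqref{eq:CT} satisfies
\[
|\ip{KC}\ud|\le n^{o(1)}\sqrt\rho\,\|\ud\|^2,\qquad\text{and hence}\qquad\|KC-\ud\|\ge(1-o(1))\|\ud\| .
\]
\end{prop}
\begin{proof}
By \eqref{eq:amp}, (S2), (S3) and Hoeffding's inequality, w.h.p.\ $\|\ud\|^2\ge s/2$, $\|\ud\|_\infty\lesssim\sqrt\theta$ and $\|\widehat{\ud}\|_\infty\lesssim\sqrt s$. The matrix $K^*\ud$ therefore has rows of norm $\lesssim\sqrt{\theta n}$ and operator norm $\lesssim\sqrt s$. Consequently, every tensor satisfies
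\begin{equation}\label{eq:dualb}
|\ip{KC}\ud|\lesssim\min\big\{\sqrt{\theta n}\,\|C\|_{1,2},\ \sqrt s\,\|C\|_\phi\big\}.
\end{equation}

We construct a cheap competitor. By Chernoff's inequality, w.h.p.\ every window $t+\Sigma$ contains $\lesssim\rho n$ observed pixels, in particular fewer than $n/(2\kappa)$. The zero-filled patch $y_t=1_\Sigma\tau_{-t}P_\omega\ud$ thus has $\|y_t\|^2\lesssim\rho\theta n$. Moreover, each vector in $(\ker M)^\perp$ has at least half of its squared norm on the unobserved pixels of that patch. By duality, we can change $y_t$ on these pixels to obtain $y_t'\in\ker M$ with $\|y_t'\|\le(1+\sqrt2)\|y_t\|$.

The tensor with rows $C'_t=y_t'/n$ satisfies $P_\omega KC'=P_\omega\ud$, so $(KC',C')$ is feasible and has no cartoon part. Its Frobenius norm is $\lesssim\sqrt{\rho s/n}$, and hence
\[
\|C'\|_{1,2}\lesssim\sqrt{N\rho s/n},\qquad\|C'\|_\phi\le\|C'\|_*\lesssim\sqrt{\rho s}.
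\]
A minimizer must satisfy $\|C\|_{1,2}\le\|C'\|_{1,2}$ or $\|C\|_\phi\le\|C'\|_\phi$. In both cases \eqref{eq:dualb} gives $|\ip{KC}\ud|\lesssim\sqrt\rho\,s$.
\end{proof}

For $\theta=1/n$, the model \eqref{eq:CT} thus needs $n^{1-o(1)}$ observed pixels per patch, whereas $n^\varepsilon$ suffice for \eqref{eq:P}. The proposition makes no statement about constant sampling rates, at which the experiments of \cite{CHP} were carried out.

\section{Discussion}

We have shown that one convex functional of polynomial size can learn convolutional atoms and reconstruct the image at the same time, exactly, and from nearly as few pixels as would be needed if the atoms were known. The failure of the sum of an $\ell^{1,2}$ norm and a nuclear norm at low sampling rates is therefore not caused by convexity or by shift symmetry.

The result has clear limits. The degree $D$, and with it the required image size, is large and grows as $\varepsilon$ decreases. The stability constant is polynomial in $N$, the choice of $\beta$ requires $\theta$ up to a constant factor, and the atoms must be incoherent. It remains open how much the lowest levels of the hierarchy achieve, and whether exact recovery persists in function space or in the presence of a cartoon part.

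\appendix
\section{Appendix: Probabilistic estimates}

We rely on two published results.

\smallskip\noindent\textbf{Random principal submatrices} \cite[Theorem 1.1]{Tropp08}. Let $X$ be a symmetric $N'\times N'$ matrix with zero diagonal, and let $S$ contain each index independently with probability $\theta$. Then, with an absolute implied constant,
\[
\E\|X_{S\times S}\|=O\Big(\log N'\max_{j,j'}|X_{jj'}|+\sqrt{\theta\log N'}\max_j\|Xe_j\|+\theta\|X\|\Big).
\]

\noindent\textbf{Restricted isometry} (\cite{RV}, in the form of \cite[Theorem 12.31]{FR}). Let $t_1,\dots,t_{N'}$ be independent and uniform in $\Omega$, where $N'/(s'\log^4N)$ exceeds an absolute constant. With probability at least $1-N^{-\log^3N}$, every combination $f=\sum_\zeta y_\zeta\zeta$ of at most $s'$ characters satisfies $\sum_\iota|f(t_\iota)|^2\le2N'\|y\|^2$.

\begin{lem}\label{lem:pos}
W.h.p., \eqref{eq:amp} and (S1)--(S4) hold.
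\end{lem}
\begin{proof}
The bounds \eqref{eq:amp} follow from Chebyshev's inequality and the sub-Gaussian tail.

The count in (S1) has mean $\theta^{|E|}N\ge N^{3/4}$ and changes by at most $\ell'$ when one of the $kN$ coefficients is changed. By McDiarmid's inequality it exceeds twice its mean with probability at most $\exp(-2\sqrt N/(k\ell'^2))$, which allows a union bound over $E$.

By Chernoff's inequality and $\theta n\ge1$, w.h.p.\ every translate of $\Sigma-\Sigma$ contains $\lesssim\theta n$ points of each $S_i$. Together with \eqref{eq:atoms}, this gives (S2).

For (S3), let $X$ be the Gram matrix of $(\psi_j)_{j\in J}$ minus the identity. Its entries are $\lesssim n^{-1/2}\le\sqrt\theta$, and $\|X\|\le k\kappa$. We apply the first cited result and Markov's inequality.

For (S4), realize $S_i$ as the range of a Poisson number, with mean $-N\log(1-\theta)=(1+o(1))s$, of independent uniform points. W.h.p.\ this number is at most $2s$ for all $i$. The second cited result and duality then give $\sum_{\zeta\in E}|\hat y(\zeta)|^2\le5s\|y\|^2$ whenever $y$ is supported in $S_i$ and $|E|\le s'$, with $s'$ of order $s/\log^4N$. Order the characters by decreasing $|\hat h|$ and split them into consecutive blocks $E$ of size $s'$. The maximum of $|\hat h|^2$ on a block is at most its mean on the preceding one, so
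\[
\|y*h\|^2\le5\theta\|y\|^2\sum_E\max_E|\hat h|^2\le5\theta\|y\|^2\Big(\|\hat h\|_\infty^2+\frac N{s'}\|h\|^2\Big).\qedhere
\]
\end{proof}

\begin{lem}\label{lem:conc}
Let $Y=B\xi\in\R^\Omega$, where $B$ is fixed, $\|B\|\le n$, and $\xi$ has at most $nN$ independent, centered coordinates bounded by $n$. Fix $U\subset\Omega$ and $1\le\mu\le\ell'$. With probability at least $1-N^{-1/4}$, the polynomial
\[
\E\sum_{t\in U}\ip Y{\tau_th}^{2\mu}+N^{3/4}\|h\|^{2\mu}-\sum_{t\in U}\ip Y{\tau_th}^{2\mu}
\]
in the variables $h\in\R^{\Sigma'}$ is a sum of squares.
\end{lem}
\begin{proof}
Write $\sum_{t\in U}\ip Y{\tau_th}^{2\mu}=\ip{h^{\otimes\mu}}{Xh^{\otimes\mu}}$. The $n^{O(\mu)}$ entries of the symmetric matrix $X$ have the form $F(Y)=\sum_{t\in U}Y(t+x_1)\cdots Y(t+x_{2\mu})$. Resampling $\xi_\iota$ adds to $Y$ a multiple $y$ of $Be_\iota$, with a factor of modulus at most $2n$, so that $\|y\|\le2n^2$. Expanding the products and using $\sum_t|y(t+x)y(t+x')|\le\|y\|^2$ gives
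\[
|F(Y+y)-F(Y)|\le2n|\ip{\nabla F(Y)}{Be_\iota}|+n^{O(\mu)}(1+\|Y\|_\infty)^{2\mu}.
\]
We have $\|B^T\nabla F(Y)\|^2\le(2\mu n)^2N\|Y\|_\infty^{4\mu-2}$. Hoeffding's inequality and $\log N\le n$ give $\E(1+\|Y\|_\infty)^{4\mu}\le n^{O(\mu)}$. By the Efron--Stein inequality, $F(Y)$ therefore has variance at most $n^{O(\mu)}N$. Markov's inequality for the squared Frobenius norm shows that $\|X-\E X\|\le N^{3/4}$, except with probability $n^{O(\mu)}N^{-1/2}\le N^{-1/4}$. In that case $\E X+N^{3/4}\Id-X$ is positive semidefinite.
\end{proof}

\end{document}
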